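# A Short Regret Analysis for Online Learning of Delayed Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

The DEMBA algorithm of Bekci [2024] learns assortments under a Multinomial Logit (MNL) model when choices are reported late and may be censored. We give a short, elementary proof that its regret is $\tilde O(\sqrt{NT})$ for any fixed capacity and delay threshold. The proof uses one martingale, one linear comparison of revenues and one counting identity. The explicit inequality printed in the original theorem is false as stated, so we prove a corrected one. A lower bound shows that the corrected dependence on the capacity, the threshold and the censoring probability is unavoidable for this algorithm.

## 1 Introduction

An online seller who can display $K$ out of $N$ products must learn which selection earns the most. Customers often need time to decide, and the seller may discard any response that takes more than $\mu$ rounds. Its data are then incomplete in two ways: some responses are still pending, and only a fraction $\psi$ will ever be recorded.

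Bekci [2024] formulated this problem and proposed the optimistic algorithm DEMBA. With $L=\log(NT)$, the main result of that paper (its Theorem 5.1) asserts that the regret over $T$ rounds satisfies

$$\mathrm{Reg}(T)\le(1+\mu)\log T+K\sqrt{73TL}+48K(L+\mu)\log T+73\sqrt{NTL}+48L^2, \tag{1}$$

and hence is $\tilde O(\sqrt{NT})$. The rate is correct when $K$ and $\mu$ are fixed. **Inequality (1) is false in general, so it cannot be proved as printed.**

**Contributions.** For the same algorithm, model and regret, we prove

$$\mathrm{Reg}(T)=O\Big(\sqrt{\kappa KNTL}+\kappa N(L+\mu)\log T\Big),\qquad \kappa=\min\{K+2,\,1/\psi\},$$

with explicit constants and no additional assumption on the instance. The proof has three steps, and its only external ingredient is Ville's maximal inequality.

1. We compare the square roots of two counts. One computation covers both tails and all sample sizes. It replaces the geometric Chernoff bounds, their case analysis and the separate Hoeffding bound for censoring.
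2. We linearize the revenue at its optimal value. This replaces the monotonicity and Lipschitz lemmas, and it handles the delayed no-purchase option together with the products.
3. We allow regret $\varepsilon$ in every round and charge the excess to a deterministic series. This requires neither the distribution of epoch lengths nor Jensen or Cauchy–Schwarz estimates for random counts.

We also prove a lower bound for DEMBA. For $\psi\ge1/K$ and sufficiently large $N/K$ and $T$, it matches our leading term up to a constant and our delay term up to a logarithm. It also refutes (1).

**Organization.** Section 2 discusses earlier proofs and Section 3 fixes the model. Section 4 presents the algorithm and its confidence intervals. Section 5 states the regret bounds and Section 6 concludes. Appendices A and B contain the entire proof of the upper bound. Appendix C proves the lower bound, and Appendix D treats a second reading of the confidence radius.

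## 2 Related Work

Joulani et al. [2013] gave general regret bounds under delayed feedback. Vernade et al. [2020] studied linear bandits with thresholded delays. We separate the last $\mu$ rounds from the earlier ones, as they and Bekci [2024] do. Lancewicki et al. [2021] showed that delays can make UCB suboptimal in ordinary bandits, and the $N\mu$ term in our lower bound is a related effect.

For MNL bandits without delays, Agrawal et al. [2019] obtained regret $O(\sqrt{NTL}+NL^2)$ with an epoch-based UCB algorithm. Their proof identifies the purchases in an epoch as geometric variables, derives Chernoff bounds for them, and establishes monotonicity and Lipschitz properties of the revenue. Bekci [2024] follows this route. Saha and Gaillard [2024] avoid epochs with a different algorithm based on pairwise comparisons. Their analysis uses three concentration lemmas, the same monotonicity lemma and Cauchy–Schwarz, and it loses a factor $\sqrt{\log T}$. Chen et al. [2026] extend the pairwise approach to position effects. Our view of the data as comparisons with the outside option, and our counting identity, parallel the argument of Saha and Gaillard.

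Our other devices also have precedents. Square-root deviation bounds for the binomial distribution go back to Okamoto [1959]. Our martingale is a betting martingale [Waudby-Smith and Ramdas, 2024], estimated with the logarithmic inequality used by Cesa-Bianchi et al. [2007]. Linearizing the revenue is standard in static assortment optimization [Rusmevichientong et al., 2010]. Subtracting an allowance from each confidence width is a form of the reverse amortization of Wang and Chen [2017]. Our contribution is to combine them into a short proof and to correct the bound.

## 3 Problem Setup

Let $1\le K\le N$, $T\ge2$ and $\mu\ge0$ be integers. In round $t$ the seller offers a set $S_t\subseteq[N]$ with $|S_t|\le K$. The customer rejects it immediately ($a_t=0$), buys a product ($a_t\in S_t$), or browses without buying ($a_t=0d$).

We call the elements of $[N]\cup\{0d\}$ *options* and write $S^+=S\cup\{0d\}$. Option $i$ has an unknown attraction $v_i\in[0,1]$ and a known reward $r_i\in[0,1]$, with $r_{0d}=0$. Given the past and $S_t$,

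$$\mathbb P(a_t=0)=\frac1{V_t},\qquad \mathbb P(a_t=i)=\frac{v_i}{V_t}\quad(i\in S_t^+),\qquad V_t=1+\sum_{j\in S_t^+}v_j .$$

A rejection is seen at once. Any other choice arrives after a delay $d_t\in\{0,1,\dots\}$ and is discarded if $d_t>\mu$. The delays are identically distributed, and $d_t$ is independent of the past and of $a_t$. Put

$$\psi=\mathbb P(d_t\le\mu),\qquad w=\psi v,\qquad W_t=1+\sum_{j\in S_t^+}w_j .$$

Since $V_t\le K+2$ and $\psi V_t\le W_t$, we have $V_t\le\kappa W_t$.

As in Bekci [2024], regret is measured at the parameter $w$. Let

$$R(S;u)=\frac{\sum_{i\in S}r_iu_i}{1+\sum_{j\in S^+}u_j},$$

and let $S^*$ maximize $R(S;w)$ over $|S|\le K$. Then

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\delta_t,\qquad \delta_t=R(S^*;w)-R(S_t;w)\in[0,1].$$

## 4 Delayed MNL Bandit (DEMBA) Algorithm

DEMBA works in epochs, each ending with a rejection. After round $t$, the number of completed epochs containing option $i$ and the number of recorded choices of $i$ are

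$$n_{i,t}=\#\{s\le t: i\in S_s^+,\ a_s=0\},\qquad Y_{i,t}=\#\{s\le t: a_s=i,\ d_s\le\min(\mu,t-s)\}.$$

When $n_{i,t}\ge1$, the estimate and its confidence radius are

$$\hat v_{i,t}=\frac{Y_{i,t}}{n_{i,t}},\qquad \Delta_{i,t}=\sqrt{\frac{(48\hat v_{i,t}+\beta)L}{n_{i,t}}}+\frac{48L+\mu}{n_{i,t}}. \tag{2}$$

DEMBA is the case $\beta=1$. We allow any $\beta\in[0,1]$, since the proof is the same.

**Algorithm 1 (DEMBA).** Start with $u_i=1$ for $i\in[N]$ and $u_{0d}=0$. In each round $t$:

1. Offer a set $S_t$ maximizing $R(S;u)$ over $|S|\le K$.
2. If $a_t=0$, set $u_i=\hat v_{i,t}+\Delta_{i,t}$ for each product with $n_{i,t}\ge1$, and set $u_{0d}=\hat v_{0d,t}-\Delta_{0d,t}$.

The original description leaves two points open. It gives no initial indices, so we start the products at $1$, as Agrawal et al. [2019] do. It also permits $u_{0d}\le-1$, in which case a denominator of $R(S;u)$ may vanish. Both of our theorems hold however the algorithm acts in such rounds and however it breaks ties.

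From now on, let $B=72L+\mu$.

**Lemma 4.1** *There is an event $G$ with $\mathbb P(G)\ge1-2/T$ on which, for all options $i$ and all $t<T$ with $n_{i,t}\ge1$,*

$$|\hat v_{i,t}-w_i|\le\Delta_{i,t}\le\sqrt{\frac{(48w_i+\beta)L}{n_{i,t}}}+\frac{B}{n_{i,t}}.$$

*Sketch of the proof.* Let $X_{i,t}$ count the uncensored choices of $i$, including those still pending. A product martingale shows that $\sqrt{X_{i,t}}$ stays within $\sqrt{12L}$ of $\sqrt{w_in_{i,t}}$. The delays enter only through $X_{i,t-\mu}\le Y_{i,t}\le X_{i,t}$. Appendix A gives the complete argument. $\square$

## 5 Regret Analysis

The following theorem replaces (1).

**Theorem 5.1** *Let $M=\max\{48,\beta(K+1)\}$. On every instance, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le4\sqrt{\kappa M(N+1)TL}+\kappa(N+1)(72L+\mu)(2\log T+9).$$

*In particular, for fixed $K$ and $\mu$, DEMBA has regret $O(\sqrt{NT}\log(NT))$, uniformly over attractions, rewards and delay distributions.*

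*Sketch of the proof.* Optimism gives $W_t\delta_t\le\sum_{i\in S_t^+}|u_i-w_i|$. Subtracting $\varepsilon(w_i+\frac1{K+1})$ from the $i$th term costs at most $\varepsilon$ in regret per round. What remains of its square-root part sums to at most $4ML/\varepsilon$ over all epochs. We then optimize $\varepsilon$. Appendix B gives the complete argument. $\square$

The next theorem shows that the differences from (1) come from the algorithm itself.

**Theorem 5.2** *There is an absolute constant $C$ with the following property. If $1/K\le\psi\le1$, $N\ge CK$ and $T\ge N(KL+\mu)/\psi$, then on some instance with these parameters DEMBA has*

$$\mathrm{Reg}(T)\ge\frac1{896}\left(\sqrt{\frac{KNTL}{\psi}}+\frac{N\mu}{\psi}\right).$$

The proof is in Appendix C. In this range $\kappa=1/\psi$, and $M\le48K$. The two theorems therefore agree up to a constant in the leading term, and up to $O(\log T)$ in the term containing $\mu$.

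**Remark 5.3** *Theorem 5.2 contradicts (1) in two ways.*

- *Take $\psi=1$, $\mu=0$, $N=K^2$ and $T\ge K^4$, with $K$ large. The regret is at least $K^{3/2}\sqrt{TL}/896$, while the right side of (1) is $O(K\sqrt{TL})$.*
- *Take $K=\psi=1$, $N=\mu$ and $T=2\mu^2$, with $\mu$ large. The regret is at least $\mu^2/896$, while the right side of (1) is $O(\mu^{3/2}\sqrt{\log\mu})$.*

*The missing factors can be traced to Appendix B of Bekci [2024]. There, $\sqrt{72v_i+1}$ is bounded by a constant times $\sqrt{v_i}$, the harmonic terms are summed over the products without a factor $N$, and the mean epoch length is taken to be $W_t$ rather than $V_t$.*

**Remark 5.4** *If $\psi\ge1/3$ and $K\le47$, the first term of Theorem 5.1 is at most $68\sqrt{NTL}$. Hence (1) does hold, with its printed constants, once $T$ is large in terms of $N$ and $\mu$. Setting $\beta=0$ removes the restriction on $K$. For every $K$ and every $\psi>0$, that variant has regret $O(\sqrt{NTL/\psi}+N(L+\mu)\log T/\psi)$.*

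## 6 Conclusion

A short argument gives the $\tilde O(\sqrt{NT})$ rate of DEMBA together with its dependence on the capacity, the threshold and the censoring probability. Our lower bound concerns this algorithm only. We do not determine whether another policy can avoid the additive cost $N\mu$.

## References

- S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67(5):1453–1485, 2019.
- R. Y. Bekci. Online learning of delayed choices. *Advances in Neural Information Processing Systems*, 37, 2024.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.
- X. Chen, S. Dai, J. Lyu, and Y. Zhou. Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238, 2026.
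- P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *International Conference on Machine Learning*, 2013.
- T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. In *International Conference on Machine Learning*, 2021.
- M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10:29–35, 1959.
- P. Rusmevichientong, Z.-J. M. Shen, and D. B. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 58(6):1666–1680, 2010.
- A. Saha and P. Gaillard. Stop relying on no-choice and do not repeat the moves: Optimal, efficient and practical algorithms for assortment optimization. arXiv:2402.18917, 2024.
- C. Vernade, A. Carpentier, T. Lattimore, G. Zappella, B. Ermis, and M. Brueckner. Linear bandits with stochastic delayed feedback. In *International Conference on Machine Learning*, 2020.
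- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *Advances in Neural Information Processing Systems*, 30, 2017.
- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1):1–27, 2024.

## A Proof of Lemma 4.1

We use one classical result.

**Theorem A.1 (Ville [1939])** *If $(Z_t)$ is a nonnegative martingale with $Z_0=1$, then $\mathbb P(\sup_tZ_t\ge z)\le1/z$ for every $z>0$.*

*Proof of Lemma 4.1.* Let $X_{i,t}=\#\{s\le t:a_s=i,\ d_s\le\mu\}$, and take all counts to be zero for $t\le0$. Put $h=\sqrt{12L}$ and define

$$G=\Big\{\big|\sqrt{X_{i,t}}-\sqrt{w_in_{i,t}}\big|\le h\ \text{ for all options } i\text{ and all }t<T\Big\}.$$

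Fix an option $i$. For $|\lambda|\le1/2$, let

$$Z_t=(1+\lambda)^{X_{i,t}}(1-\lambda w_i)^{n_{i,t}}.$$

In a round with $i\in S_t^+$, this product is multiplied by $1+\lambda$ with probability $w_i/V_t$ and by $1-\lambda w_i$ with probability $1/V_t$. In every other case it is unchanged. So $Z_t$ is a nonnegative martingale for the filtration containing all past assortments, choices and delays.

Fix $x,n\in\{0,\dots,T-1\}$, put $y=w_in$, and suppose $|\sqrt x-\sqrt y|>h$. Choose $\lambda=\frac{x-y}{2(x+y)}$, which lies in $[-\frac12,\frac12]$. Recall that $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, and that $w_i^2\le w_i$. Whenever $(X_{i,t},n_{i,t})=(x,n)$, we therefore have

$$\log Z_t\ge\lambda(x-y)-\lambda^2(x+y)=\frac{(x-y)^2}{4(x+y)}\ge\frac{(\sqrt x-\sqrt y)^2}{4}>3L .$$

By Theorem A.1, the pair $(x,n)$ is ever visited with probability at most $(NT)^{-3}$. There are at most $(N+1)T^2$ triples $(i,x,n)$, so $\mathbb P(G^c)\le2/T$.

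Now assume $G$ and drop the subscripts $i,t$. We have $X_{i,t-\mu}\le Y\le X_{i,t}$ and $n_{i,t-\mu}\ge n-\mu$. Hence

$$\sqrt Y\le\sqrt{wn}+h,\qquad w(n-\mu)\le(\sqrt Y+h)^2. \tag{3}$$

Since $a^2-b^2\le2a(a-b)$, the first inequality gives $Y-wn\le2h\sqrt Y$. The second gives $wn-Y\le2h\sqrt Y+h^2+\mu$. Dividing by $n$,

$$|\hat v-w|\le\sqrt{48\hat vL/n}+(12L+\mu)/n\le\Delta .$$

Finally, $\sqrt{\hat v}\le\sqrt w+h/\sqrt n$ by (3), and $z\mapsto\sqrt{48z^2+\beta}$ is increasing and $\sqrt{48}$-Lipschitz on $[0,\infty)$. Thus

$$\sqrt{(48\hat v+\beta)L/n}\le\sqrt{(48w+\beta)L/n}+24L/n. \tag{4}$$

Adding $(48L+\mu)/n$ gives the upper bound on $\Delta$. $\square$

## B Proof of Theorem 5.1

We first bound the regret of a single optimistic decision.

**Lemma B.1** *Suppose that $u_i\ge w_i$ for all $i\in[N]$ and that $-1<u_{0d}\le w_{0d}$. If $S$ maximizes $R(\cdot\,;u)$ over sets of size at most $K$, then*

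$$\Big(1+\sum_{i\in S^+}w_i\Big)\big(R(S^*;w)-R(S;w)\big)\le\sum_{i\in S^+}|u_i-w_i|.$$

*Proof of Lemma B.1.* Put $\rho=R(S^*;w)$. For an assortment $Q$ and $z\in\{u,w\}$, let

$$g(Q;z)=\sum_{i\in Q^+}z_i(r_i-\rho)-\rho=\Big(1+\sum_{i\in Q^+}z_i\Big)\big(R(Q;z)-\rho\big).$$

For $Q=\{i\in S^*:r_i\ge\rho\}$, termwise comparison gives $g(Q;u)\ge g(Q;w)\ge g(S^*;w)=0$. So $R(S;u)\ge R(Q;u)\ge\rho$, which means $g(S;u)\ge0$. Therefore

$$-g(S;w)\le g(S;u)-g(S;w)=\sum_{i\in S^+}(u_i-w_i)(r_i-\rho)\le\sum_{i\in S^+}|u_i-w_i|.\qquad\square$$

*Proof of Theorem 5.1.* A rejection has conditional probability $1/V_t$, and it raises the count of each option in $S_t^+$ by one. So for any option $i$ and any function $\varphi\ge0$,

$$\mathbb E\sum_{t=1}^T\frac{\mathbb I(i\in S_t^+)}{V_t}\,\varphi(n_{i,t-1})=\mathbb E\sum_{t=1}^T\mathbb I(i\in S_t^+,\,a_t=0)\,\varphi(n_{i,t-1})\le\sum_{n=0}^{T-1}\varphi(n). \tag{5}$$

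Fix $\varepsilon>0$ and put $\alpha_i=w_i+\frac1{K+1}$. Then $\sum_{i\in S_t^+}\alpha_i\le W_t$ and $48w_i+\beta\le M\alpha_i$. Define $\varphi_i(0)=1$ and

$$\varphi_i(n)=\max\Big\{2\sqrt{M\alpha_iL/n}-\varepsilon\alpha_i,\ 0\Big\}+\frac{2B}{n}\qquad(n\ge1).$$

For $a,b>0$ we have $\sum_{n\ge1}\max\{a/\sqrt n-b,0\}\le\int_0^{a^2/b^2}(a/\sqrt x-b)\,dx=a^2/b$. Hence

$$\sum_{n=0}^{T-1}\varphi_i(n)\le1+\frac{4ML}{\varepsilon}+2B(1+\log T). \tag{6}$$

Assume $G$ and consider round $t$. The counts change only at rejections, so the current indices were computed with the counts $n_{i,t-1}$. By Lemma 4.1 and the initialization, $u_i\ge w_i$ for all products and $u_{0d}\le w_{0d}$. Moreover, $|u_i-w_i|$ is at most twice the radius, or at most $1$ if the count is zero. So for every option,

$$|u_i-w_i|\le\varepsilon\alpha_i+\varphi_i(n_{i,t-1}).$$

If $u_{0d}>-1$, Lemma B.1 gives $W_t\delta_t\le\varepsilon W_t+\sum_{i\in S_t^+}\varphi_i(n_{i,t-1})$.

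If $u_{0d}\le-1$, the radius of $0d$ is at least $1$. Since $(48+\beta)L\le2B$, Lemma 4.1 bounds this radius by $\sqrt{2B/n}+B/n$, where $n=n_{0d,t-1}\ge1$. This forces $n<4B$.

Using $V_t\le\kappa W_t$ in the first case and $\delta_t\le1\le(K+2)/V_t$ in the second, we obtain on $G$

$$\delta_t\le\varepsilon+\frac{\kappa}{V_t}\sum_{i\in S_t^+}\varphi_i(n_{i,t-1})+\frac{K+2}{V_t}\,\mathbb I(1\le n_{0d,t-1}<4B).$$

The right side is nonnegative on every outcome, and $G^c$ contributes at most $T\,\mathbb P(G^c)\le2$ to the regret. Summing over $t$ and applying (5) and (6),

$$\mathrm{Reg}(T)\le2+\varepsilon T+\kappa(N+1)\Big(1+\frac{4ML}{\varepsilon}+2B(1+\log T)\Big)+4B(K+2).$$

Take $\varepsilon=2\sqrt{\kappa M(N+1)L/T}$. The stated inequality follows because $2+\kappa(N+1)\le\kappa(N+1)B$ and $4(K+2)\le6\kappa(N+1)$.

For the last assertion, note that $\mathrm{Reg}(T)\le T$. The second term $x$ of the bound can therefore be replaced by $\min\{T,x\}\le\sqrt{Tx}$. As $\kappa\le K+2$, both terms are then $O(\sqrt{NT}\,L)$ for fixed $K$ and $\mu$. $\square$

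## C Proof of Theorem 5.2

We give $K$ products an advantage smaller than the bonus of a rarely offered product. Set $A=5000$, $C=512A^2$ and

$$b=\frac1{2K},\qquad n_0=\frac{16K\psi T}{N},\qquad n_1=A^2n_0,\qquad \theta=\frac1{28}\sqrt{\frac L{n_0}}+\frac{\mu}{2n_0}.$$

The assumption on $T$ gives $n_0\ge16K(KL+\mu)$. Hence $b+2\theta\le1/K\le\psi$.

Let every product have reward $1$, and let $v_{0d}=0$. Let $d_t=0$ with probability $\psi$ and $d_t=\mu+1$ otherwise, so that $Y_{i,t}=X_{i,t}$. Call the products $1,\dots,K$ *good*. Put $w_i=b+\theta$ for good products and $w_i=b$ for the other products. Then $v_i=w_i/\psi\le1$ and $V_t\le2/\psi$.

*Small counts give large indices.* We claim that on $G$, for every product with count $n\ge1$,

$$u_i-w_i\ge\frac1{14}\sqrt{\frac Ln}+\frac\mu n. \tag{7}$$

If $\hat v\ge w_i$, this is immediate from (2). Otherwise $\hat v\le1$, so $\sqrt{48\hat v+1}-\sqrt{48\hat v}\ge1/14$. Since $Y=X$, the definition of $G$ also gives $w_i\le\hat v+\sqrt{48\hat vL/n}+12L/n$, and (7) follows. Consequently every product with count at most $n_0$ has index at least $b+2\theta$. This includes count zero, where the index is $1$.

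*Large counts give small radii.* On $G$, for every option with count $n>n_1$, Lemma 4.1 and $n\ge L$ give

$$\Delta\le79\sqrt{\frac Ln}+\frac\mu n\le\frac{79\cdot28}{A}\,\theta<\frac\theta2. \tag{8}$$

*Many counts stay small.* Every product has $v_i\ge1/(2K\psi)$, so

$$\mathbb E\sum_{i\in[N]}n_{i,T}=\mathbb E\sum_{t=1}^T\frac{|S_t|}{V_t}\le2K\psi T=\frac{Nn_0}{8}.$$

By Markov's inequality, the event $H=\{\sum_{i\in[N]}n_{i,T}\le Nn_0/2\}$ has probability at least $3/4$. On $H$, at least $N/2\ge K$ products have count at most $n_0$ throughout.

*Good products are often omitted.* Assume $G\cap H$, and suppose that a good product $i$ has $n_{i,t-1}>n_1$. By (8), $u_i<b+2\theta$, so at least $K$ other products have strictly larger indices. Also $n_{0d,t-1}\ge n_{i,t-1}$, so (8) gives $u_{0d}>-1$. As all product rewards equal $1$, $R(S;u)$ is then strictly increasing in $\sum_{j\in S}u_j$. The algorithm thus offers $K$ products with the largest indices, and $i\notin S_t$.

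Apply (5) with $\varphi(n)=\mathbb I(n\le n_1)$, and use $V_t\le2/\psi$. For each good product $i$,

$$\mathbb E\sum_{t=1}^T\mathbb I(i\in S_t)\le T\,\mathbb P(G^c\cup H^c)+\frac{2(n_1+1)}{\psi}\le2+\frac T4+\frac{64A^2KT}{N}\le\frac T2,$$

where the last step uses $N\ge CK$ and $T\ge16$.

Finally, $R(S;w)=f(\sum_{i\in S}w_i)$ with $f(x)=x/(1+x)$. The argument of $f$ lies in $[0,1]$, where $f'\ge1/4$. So $\delta_t$ is at least $\theta/4$ times the number of good products missing from $S_t$. Therefore

$$\mathrm{Reg}(T)\ge\frac{KT\theta}{8}=\frac1{896}\sqrt{\frac{KNTL}{\psi}}+\frac{N\mu}{256\,\psi}.\qquad\square$$

## D A Second Reading of the Radius

Formula (2) with $\beta=1$ is the radius defined in Section 4 of Bekci [2024] and used in the proofs there. The display inside that paper's Theorem 5.1 can also be read with the radical covering both summands:

$$\Delta'=\sqrt{(48\hat v+\beta')L/n},\qquad\beta'=49+\mu/L .$$

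Under this reading, too, the rate holds for fixed $K$ and $\mu$, and (1) fails.

*The upper bound.* Lemma 4.1 holds with $\Delta'$ and $\beta'$ in place of $\Delta$ and $\beta$. Inequality (4) and the bound $\hat v-w\le\sqrt{48\hat vL/n}$ are unchanged, so only $w-\hat v\le\Delta'$ needs proof. Put $m=\mu/n$. If $m\ge1$, then $\Delta'\ge1\ge w$. Otherwise, (3) shows that $y=w(n-\mu)$ satisfies $y-Y\le2\sqrt y(\sqrt y-\sqrt Y)\le2h\sqrt y$. Dividing by $n$ and applying Cauchy–Schwarz,

$$w-\hat v\le m+\sqrt{1-m}\,\sqrt{48L/n}\le\sqrt{m+48L/n}\le\Delta'. \tag{9}$$

Since $(48+\beta')L\le2B$, Appendix B now proves Theorem 5.1 with $M=\beta'(K+1)$.

*The counterexample.* Let $\mu=0$. By (9) and $\Delta'\ge7\sqrt{L/n}$,

$$u_i-w_i\ge(7-\sqrt{48})\sqrt{L/n}\ge\tfrac1{14}\sqrt{L/n},$$

which is (7). By (4), $\Delta'\le\sqrt{97L/n}+24L/n$, which gives (8). The rest of Appendix C is unchanged, so the first counterexample in Remark 5.3 applies. $\square$
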